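# Two Rewritable Bits per Synapse: The Computational Power of Feedforward Circuits with Stochastic Dynamic Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

A synapse that facilitates and depresses on many time scales has a state space of high dimension, and one may expect its capacity for lasting memory to grow with this dimension. We show that in the discrete-time model of Maass and Zador it does not. If two copies of a synapse with different pasts receive the same spikes and the same noise, then with high probability, after a transient, their numbers of releases differ by at most one in every time window. This holds for any number of exponentially decaying internal variables.

We use this law to characterize the computational power of feedforward circuits that consist of $n$ dynamic synapses and arbitrary static units with finite input memory. The functions that they compute robustly, that is, with a margin for the release decisions, are exactly those computed by a cascade of $n$ finite automata that preserve a cyclic order and are controlled by such static units. These circuits can robustly maintain $2n$ separately rewritable bits, but not $2n+1$. For fixed $n$, time constants and static units, the lifetime of $2n$ bits can be exponential in the steepness of the release probability. The lifetime of $2n+1$ bits grows more slowly than every positive power of it.

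## 1 Introduction

Whether a spike releases a vesicle depends on earlier spikes and on earlier releases. A synapse is therefore a machine with an internal state. [Maass and Zador, 1997] proposed a model for this machine and asked what it can compute. They determined release patterns for trains of three and four spikes, and showed that dynamic synapses enable a single neuron to detect bursts. They also found an obstruction that no number of additional internal variables removes: the pattern $RFRR$ of releases and failures cannot be made nearly certain when the first interspike interval is longer than the third. We find a constraint of this kind for spike trains of arbitrary length, and use it to determine the computational power of the model in feedforward circuits.

The closest earlier characterization is that of [Maass and Sontag, 2000]. It concerns deterministic synapses that describe an average over many release sites, and it identifies the filters that feedforward networks can approximate as the time-invariant filters with fading memory. Longer memory has been obtained from feedback between neurons [Maass et al., 2007], or from facilitation that is refreshed in a recurrent network [Mongillo et al., 2008]. A single release site, however, has a feedback loop of its own, since its depression is driven by its own output. General results show that noise-robust analog systems are no stronger than finite automata [Casey, 1996, Maass and Orponen, 1998]. They do not say which automata a synapse can implement.

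For threshold units with *one* internal variable, the connection with circle maps is classical [Nagumo and Sato, 1972, Keener et al., 1981, Brette, 2004]. [Yang, 2026] proves comparison results under arbitrary input for neurons with subtractive reset or with one adaptation variable. Further variables are not harmless in general: threshold fatigue can make an integrate-and-fire neuron chaotic [Chacron et al., 2004]. Our main dynamical result is that in a synapse a cyclic order emerges in every dimension, after a bounded transient and under every input.

We now describe the model. Time is discrete, and a synapse is a single release site. We write $x_t=1$ if a spike arrives at time $t$, and $z_t=1$ if a vesicle is released; otherwise these values are 0. The synapse has finitely many facilitation variables $C^{(i)}$ and depression variables $V^{(1)},\dots,V^{(k)}$. They are 0 at rest and obey

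$$C^{(i)}_t=x_t+c_i\,C^{(i)}_{t-1},\tag{1}$$

$$V^{(j)}_{t+1}=z_t+v_j\,V^{(j)}_t,\tag{2}$$

with $c_i,v_j\in(0,1)$. Let $\tau$ be the largest of the time constants $1/(1-c_i)$ and $1/(1-v_j)$. All variables stay in $[0,\tau]$.

The release probability is $p_t=x_t\,G(C_t,V_t)$. Maass and Zador take

$$G(C,V)=\max_i\sigma\big(\alpha_i(C^{(i)}-\Theta_C^{(i)})\big)\cdot\prod_j\sigma\big(\beta_j(\Theta_V^{(j)}-V^{(j)})\big),\tag{3}$$

where $\sigma(y)=1/(1+e^{-y})$. In the deterministic version of (3), a spike causes release if and only if $C^{(i)}\ge\Theta_C^{(i)}$ for some $i$ and $V^{(j)}\le\Theta_V^{(j)}$ for all $j$. A *basic* synapse obeys (3), has one variable of each kind, and has $\alpha_1=\beta_1=\beta$. Our constructions use only basic synapses.

Unless stated otherwise, our negative results allow any function $G$ with values in $[0,1]$ that is nonincreasing in each $V^{(j)}$ and has a Lipschitz constant $\lambda\ge1$ for the maximum norm $\|\cdot\|$. We call $\lambda$ the *steepness*. For (3) any $\lambda\ge(\max_i\alpha_i+\sum_j\beta_j)/4$ is a Lipschitz constant.

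We represent the randomness by a *noise* sequence of independent variables $\xi_t$, uniform on $(0,1)$, and put $z_t=1$ if and only if $\xi_t<p_t$. A *run* is the evolution of the synapse for a given input and noise. It is *$\delta$-clear* on a time interval if $|\xi_t-p_t|>\delta$ at all spikes in that interval.

A *circuit* has dynamic synapses $S_1,\dots,S_n$ with independent noise. It works in rounds of $b$ time steps. In round $r\ge0$ it receives a letter $a_r$ from a finite alphabet and produces an output letter. Its static part has a memory of $d$ rounds and is otherwise arbitrary:

- Whether $S_i$ receives a spike at a time $t$ in round $r$ is a fixed function of the position of $t$ in the round, of $a_{r-d},\dots,a_r$, and of the releases of $S_1,\dots,S_{i-1}$ before $t$ in rounds $r-d,\dots,r$.
- The output in round $r$ is a fixed function of the letters and of all releases in rounds $r-d,\dots,r$.

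Rounds $r<0$ carry a blank letter and no spikes. For a circuit, $\tau$ and $\lambda$ denote the maxima over its synapses. The static part may contain any number of threshold gates, static synapses, delays and postsynaptic potentials of finite duration. It contains no feedback, and hence no neuron whose firing depends on its own earlier firing.

A circuit computes a function from input sequences to output sequences *robustly* if there is a $\delta\in(0,1/2)$ such that, for the constant noise $\xi_t=1/2$ and for every input, all outputs are correct and all runs are $\delta$-clear. In other words, the circuit is correct if every spike has its more likely outcome, and the release probabilities then stay away from $1/2$. Every deterministic computation that keeps a fixed distance from the thresholds in (3) at all spikes is robust for large $\alpha_i,\beta_j$. Our bound on memory lifetime in Section 5 does not assume robustness.

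## 2 The Range of Responses to a Common Spike Train

We say that two release trains $z,z'$ *interlace* on a time interval if their numbers of releases differ by at most 1 on each of its subintervals. We will derive interlacing from the following property of a pair of trains at a time $t$.

> **(H)** If exactly one of the two trains has a release at time $t$, then at least one depression variable at time $t$ is strictly smaller for that train than for the other.

The variable may be a different one at each time. Two runs with the same input, noise and facilitation variables satisfy (H), by the monotonicity of $G$. Put

$$t_0=\lceil\tau\ln(2\tau^2)\rceil .$$

**Theorem 2.1 (Interlacing Theorem).** *Let $z,z'$ be binary sequences on $[0,T)$, and let $V,V'$ evolve according to (2) from arbitrary initial values in $[0,\tau]^k$. If (H) holds at all times in $[0,T)$, then $z$ and $z'$ interlace on $[t_0,T)$.*

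The length of the transient does not depend on the number of variables, the thresholds, the steepness or the input.

**Proof.** Suppose the claim fails. By symmetry there are $t_0\le s<t\le T$ with $\sum_{r=s}^{t-1}(z_r-z'_r)\le-2$. Define integers $w_0,\dots,w_T$ by

$$w_s=1,\qquad w_{r+1}-w_r=z_r-z'_r .$$

Then $w_t\le-1$. For $1\le j\le k$ put

$$Y^j_r=\frac{w_r-V^{(j)}_r+V'^{(j)}_r}{1-v_j}.$$

For a single variable, the numerator also occurs in [Yang, 2026]. The normalization ensures that all $k$ quantities receive the same increment, since (2) gives

$$Y^j_{r+1}=v_jY^j_r+w_r.\tag{4}$$

If $w_r=0$, then by (H) a step to $w_{r+1}=-1$ requires $Y^j_r<0$ for some $j$. A step to $w_{r+1}=1$ requires $Y^j_r>0$ for some $j$.

Call a time $r$ *positive* if $w_r,Y_r^1,\dots,Y_r^k$ are all $\ge0$, and *negative* if they are all $\le0$. By (4) and the preceding observation, the successor of a positive time is positive, and the successor of a negative time is negative. Since $w_t<0$, no time $r\le t$ is positive. Since $w_s>0$, no time $r\le s$ is negative.

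We add a coordinate with $v_0=0$ by putting $Y^0_{r+1}=w_r$, in agreement with (4). We claim that

$$\min_{0\le j\le k}Y^j_r<0\quad(1\le r\le t),\qquad\max_{0\le j\le k}Y^j_r>0\quad(1\le r\le s).\tag{5}$$

Suppose that $1\le r\le t$ and all $Y^j_r\ge0$. Since $r$ is not positive, $w_r<0$. Since $w_{r-1}=Y^0_r\ge0$, we have $w_{r-1}=0$ and $w_r=-1$. Hence $Y^j_{r-1}<0$ for some $j\ge1$. Then $Y^j_r=v_jY^j_{r-1}<0$, a contradiction. The second half of (5) follows in the same way.

Let $\rho_r$ be the length of the smallest interval that contains $Y^0_r,\dots,Y^k_r$. For $1\le r\le s$ this interval contains 0. Multiplying the coordinates by factors in $[0,1-1/\tau]$ therefore shrinks it by at least the factor $1-1/\tau$. Adding $w_r$ to all coordinates does not change its length. Thus

$$\rho_{s+1}\le e^{-s/\tau}\rho_1 .$$

Time 0 is neither positive nor negative, so $|w_0|<\tau$. The numbers $0,v_1Y^1_0,\dots,v_kY^k_0$ therefore lie in $[\tau(w_0-\tau),\tau(w_0+\tau)]$, which gives $\rho_1\le2\tau^2$. As $s\ge t_0$, we obtain $\rho_{s+1}\le1$.

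On the other hand $Y^0_{s+1}=w_s=1$, and some $Y^j_{s+1}$ is negative by (5). Hence $\rho_{s+1}>1$, a contradiction. ■

To include facilitation, consider two runs with the same $x_t$ and $\xi_t$. Suppose that (H) fails at time $t$, say with $z_t=1$, $z'_t=0$ and $V_t\ge V'_t$ in every coordinate. Then

$$G(C'_t,V_t)\le p'_t\le\xi_t<p_t=G(C_t,V_t),$$

and consequently

$$0<p_t-\xi_t\le\lambda\|C_t-C'_t\|.\tag{6}$$

**Corollary 2.2.** *Let two copies of a stochastic dynamic synapse start in arbitrary states and receive the same spike train and noise from time 0 on. Let $0<\varepsilon<1$ and $t_1=\lceil\tau\ln(2\lambda\tau^2/\varepsilon)\rceil$. With probability at least $1-\varepsilon$ their release trains interlace on $[t_0+t_1,\infty)$.*

**Proof.** We have $\|C_t-C'_t\|\le\tau(1-1/\tau)^t$, and $\xi_t$ is independent of $p_t,p'_t$. By (6) and its symmetric counterpart, (H) fails at time $t$ with probability at most $2\lambda\tau(1-1/\tau)^t$. The sum over $t\ge t_1$ is at most $\varepsilon$. Apply Theorem 2.1 from time $t_1$. ■

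The next corollary is an analogue of the $RFRR$ obstruction for long spike trains.

**Corollary 2.3.** *Let a deterministic synapse of type (3), with any number of variables, start at rest and receive spikes at a constant interval. After a transient, any two stretches of equally many consecutive spikes contain numbers of releases that differ by at most 1. In particular $RR$ and $FF$ cannot both occur after the transient.*

**Proof.** Each $C^{(i)}$ increases from spike to spike. So the truth value of the facilitation condition is the same at all sufficiently late spikes. From then on, the run and its shift by any number of interspike intervals satisfy (H), and Theorem 2.1 applies. ■

**Remark 2.4.** The shape of the recovery matters. Suppose that a spike arrives at every step, and causes release unless two of the last three steps had a release. This rule is also monotone in past releases. Yet it sustains both $11001100\ldots$ and $00110011\ldots$, which never come to interlace.

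## 3 The Phase of a Synapse

We now show that, apart from its recent input, the state of a synapse is in effect a point on a circle.

A *dial* with $M$ positions is the set $\mathbb Z_M$. A *dial map* is a map of $\mathbb Z_M$ induced by a nondecreasing function $f:\mathbb Z\to\mathbb Z$ with $f(y+M)=f(y)+M$. It may move and merge positions, but it respects their cyclic order. These are the orientation-preserving maps of [Catarino and Higgins, 1999]. Automata with such transitions were studied by [Eppstein, 1990].

Fix $\delta\in(0,1/2)$ and an integer

$$N\ge\max\{t_0,\ \tau\ln(\lambda\tau/\delta)\},\tag{7}$$

and put $M=N+1$. The *phase* of a run at time $t$ is the sum of the ages of its recent releases:

$$\varphi_t=\sum_{a=1}^N a\,z_{t-a}\pmod M .$$

This expression is known in coding theory as the checksum of [Varshamov and Tenengolts, 1965].

**Lemma 3.1.** *Let $s\le t$. Consider a nonempty set of runs of one synapse that have the same input and the same noise on $[s-3N,t)$, and that are $\delta$-clear there.*

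*(a) Two of these runs with the same phase $\varphi_s$ have the same releases on $[s-N,t)$.*

*(b) There is a dial map $f$ such that $\varphi_t=f(\varphi_s)$ for all these runs.*

**Proof.** For any two of the runs and any $r\in[s-2N,t)$ we have

$$\|C_r-C'_r\|\le\tau e^{-N/\tau}\le\delta/\lambda .$$

By (6) and clearness, (H) holds at all these times. By Theorem 2.1 the runs interlace pairwise on $[s-N,t)$.

A *counting function* of a run is any $Z:\{s-N,\dots,t\}\to\mathbb Z$ with $Z(r+1)-Z(r)=z_r$. We allow every additive constant. By interlacing, the difference of two counting functions cannot take both a positive and a negative value. Hence the counting functions of all our runs are totally ordered by pointwise comparison.

For $r\in\{s,t\}$ put

$$\Phi_r(Z)=\sum_{a=0}^N Z(r-a)=M\,Z(r-N)+\sum_{a=1}^N a\,z_{r-a}.$$

Then $\Phi_r(Z)\equiv\varphi_r\pmod M$ and $\Phi_r(Z+1)=\Phi_r(Z)+M$.

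(a) Choose counting functions of the two runs with $\Phi_s(Z)=\Phi_s(Z')$. Since they are comparable, they coincide on $\{s-N,\dots,s\}$. So the releases agree on $[s-N,s)$.

Suppose now that the releases agree on $[r-N,r)$, where $s\le r<t$. Then $\|V_r-V'_r\|\le\tau e^{-N/\tau}\le\delta/\lambda$, and so $|p_r-p'_r|\le\delta$. Clearness gives $z_r=z'_r$. The claim follows by induction on $r$.

(b) If $\Phi_s(Z)<\Phi_s(Z')$, then $Z\le Z'$ by comparability. If $\Phi_s(Z)=\Phi_s(Z')$, then $Z=Z'$ by the proof of (a). In both cases $\Phi_t(Z)\le\Phi_t(Z')$. Hence

$$f(y)=\max\{\Phi_t(Z):\Phi_s(Z)\le y\}$$

satisfies $f(\Phi_s(Z))=\Phi_t(Z)$. It is nondecreasing, and $f(y+M)=f(y)+M$. ■

In particular, at most $N+1$ of the $2^N$ binary patterns occur on $[s-N,s)$ in these runs, however different their pasts are.

## 4 On the Computational Power of Circuits with Dynamic Synapses

A *cascade of $n$ dials* is a feedforward arrangement of automata as in [Krohn and Rhodes, 1965], with a static part of finite memory $d$. All dials start in position 0. In round $r$, dial $i$ is moved by a dial map. This map is a fixed function of $a_{r-d},\dots,a_r$ and of the positions of dials $1,\dots,i-1$ after rounds $r-d,\dots,r$. The output is a fixed function of the letters and of the positions of all dials for these rounds.

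**Theorem 4.1.** *A function is computed robustly by a circuit with $n$ dynamic synapses if and only if it is computed by a cascade of $n$ dials.*

*Moreover, a cascade of $n$ dials with $M\ge2$ positions can be simulated by a circuit with $n$ identical basic synapses and $b\le8nM^2$. Its static part, thresholds and decay factors do not depend on $\beta$, and its probability of any error in $T$ rounds is at most $2nbT\,e^{-\beta/(72M^2)}$.*

Thus, at the cost of longer rounds and a different static part, every synapse in a robust circuit can be replaced by one basic synapse.

**Proof.** *From synapses to dials.* Take $\delta$ from the definition of robustness, choose $N$ as in (7), and use the noise $1/2$. Let $q^i_r$ be the phase of $S_i$ at the end of round $r$.

Fix $i$ and a spike pattern $\omega$ that extends over $3N+1$ rounds. Consider all inputs and all $r\ge0$ for which $S_i$ receives $\omega$ in rounds $r-3N,\dots,r$. Shift these runs in time so that their rounds $r$ coincide. They still have the same noise, because the noise is constant.

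By Lemma 3.1 we have $q^i_r=f(q^i_{r-1})$ for a dial map $f$ that depends only on $i$ and $\omega$. Furthermore $\omega$ and $q^i_{r-1}$ determine the releases of $S_i$ in round $r$.

By induction on $i$, the pattern $\omega$ is a function of the letters and of $q^1,\dots,q^{i-1}$ over a bounded number of rounds ending with $r$. Likewise the output is a function of the letters and of $q^1,\dots,q^n$ over a bounded number of rounds. This is a cascade of $n$ dials.

*From dials to synapses.* We first build a synapse with a dead time of exactly $D=2M$ steps. Choose $v\in(0,1)$ with $v^D=(1-v)/2$. Bernoulli's inequality $v^D\ge1-D(1-v)$ gives

$$1-v\ge\frac1{D+1/2}\ge\frac1{3M}.$$

Suppose that all releases so far were at least $D$ steps apart. If the last one occurred fewer than $D$ steps ago, then $V_t\ge v^{D-2}$. Otherwise

$$V_t\le\frac{v^{D-1}}{1-v^D}=v^{D-2}\,\frac{2v}{1+v}.$$

These two bounds differ by at least $(1-v)^2/4\ge1/(36M^2)$. Put $\Theta_V$ halfway between them. Put $c=\Theta_C=1/2$, and note that $C_t\ge1$ at every spike.

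The synapse then follows the rule "release unless the last release occurred fewer than $D$ steps ago". As long as it has done so, it deviates at the next spike with probability at most $2e^{-\beta/(72M^2)}$. This gives the error bound, and robustness for large $\beta$, once we have simulated the cascade under the exact rule.

Divide time into *frames* with steps $0,\dots,D-1$. The *offset* of the synapse is the first step of the frame at which it is ready to release. At rest the offset is 0. A full frame, with a spike at every step, preserves the offset and displays it as the time of the release. If we omit a set of spikes, no two of them adjacent, then the offset advances by 1 modulo $D$ when its own spike is omitted, and is unchanged otherwise.

Represent position $q$ of a dial by the offset $2q$. Given $J\subseteq\mathbb Z_M$, omit in one frame the spikes at the steps $2q$ with $q\in J$. In the next frame omit the spikes at all odd steps. These two frames implement the map $e_J$ that advances the positions in $J$ by 1 and fixes all others.

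Now let $f$ be any dial map. The values of $f(y)-y$ differ by at most $M-1$. After adding a multiple of $M$ to $f$, we may therefore assume $0\le f(y)-y\le2M-2$. Put

$$g_h(y)=\min\{f(y),\,y+h\}.$$

Then $g_0$ is the identity and $g_{2M-2}=f$. We have $g_{h+1}(y)=g_h(y)+1$ if $f(y)>y+h$, and $g_{h+1}(y)=g_h(y)$ otherwise. In the first case $y$ is the only integer that $g_h$ maps to $y+h$: smaller integers have smaller images, and larger integers have larger images. Hence

$$g_{h+1}=e_J\circ g_h\quad\text{for }J=\{\,y+h \bmod M: f(y)>y+h\,\}.$$

So $4M-4$ frames implement $f$, and one more full frame displays the result. This takes fewer than $8M^2$ steps.

Finally let a round consist of $n$ slots of this length. Synapse $S_i$ executes the map of dial $i$ in slot $i$, and receives full frames in the other slots. The positions that determine this map have been displayed earlier, so the static part can select the required spikes. It can also compute the output. ■

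## 5 Two Rewritable Bits per Synapse

A dial may have any number of positions. A single synapse can therefore count modulo any number, or store a symbol from any finite alphabet. We now ask for a memory whose parts can be changed separately.

An *$m$-bit memory* holds $m$ bits, initially 0. In each round it receives one of the commands $\mathrm{write}(j,0)$, $\mathrm{write}(j,1)$, $\mathrm{read}(j)$ or $\mathrm{wait}$, where $1\le j\le m$. On $\mathrm{read}(j)$ it must output the current value of bit $j$. The static part may send spikes to the synapses during any command, including wait.

The *lifetime* of a circuit as an $m$-bit memory is the supremum of all $T$ with the following property: for every sequence of $T$ commands, the probability that all reads are answered correctly is at least $1/2$.

**Theorem 5.1.** *Let $n\ge1$.*

*(a) There is a circuit with $n$ basic synapses, in which only $\beta$ is left free, whose lifetime as a $2n$-bit memory is at least $\lfloor e^{\beta/1152}/(512n^2)\rfloor$. For large $\beta$ it implements this memory robustly.*

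*(b) No circuit with $n$ dynamic synapses implements a $(2n+1)$-bit memory robustly.*

*(c) There is a constant $A$, depending only on $n$, with the following property. If a circuit with $n$ dynamic synapses satisfies $\max\{2,b,d,\tau,\ln\lambda\}\le\ell$, then its lifetime as a $(2n+1)$-bit memory is at most $\exp\big(A(\ln\ell)^n\big)$.*

Parts (b) and (c) hold for any number of internal variables. For fixed $n,b,d,\tau$ the bound in (c) is $\lambda^{o(1)}$ as $\lambda\to\infty$, whereas the lifetime in (a) is exponential in $\lambda$. For a single synapse, the lifetime of three bits is at most polynomial in $b$, $d$, $\tau$ and $\ln\lambda$.

**Proof of (a).** Let the positions $0,1,2,3$ of a dial stand for the pairs $00,01,11,10$. The four write commands are implemented as follows.

| command | $f(0)$ | $f(1)$ | $f(2)$ | $f(3)$ |
|---|---|---|---|---|
| set the first bit to 0 | 0 | 1 | 1 | 4 |
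| set the first bit to 1 | −1 | 2 | 2 | 3 |
| set the second bit to 0 | 0 | 0 | 3 | 3 |
| set the second bit to 1 | 1 | 1 | 2 | 2 |

Each row is nondecreasing and has $f(3)\le f(0)+4$, so it defines a dial map. All other commands act as the identity. Use $n$ such dials and apply Theorem 4.1 with $M=4$. ■

The negative parts cannot be proved by counting states, since the number of positions is unrestricted. They must also allow for one synapse to inform another about the stored bits. We repeatedly write a bit in such a way that the earlier synapses forget it, and show that this forces the last synapse to use more and more positions.

Fix a circuit that receives the commands for $2n+1$ bits. Fix $\delta$, $N$ and $M=N+1$ as in Section 3, and put

$$K=d+3N,\qquad P=\lceil\log_{4/3}M\rceil,\qquad L=(P+4)^n .$$

A *token* is a write or wait command followed by $K$ waits. A *word* $U$ is a sequence of tokens, and $|U|$ is their number. A *test* is a word of length at most $L$ followed by one read.

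**Lemma 5.2.** *Fix any past of the circuit up to the start of some round, and fix the future noise. Suppose that for every test started in that round, the runs of all synapses are $\delta$-clear during the test. Then the circuit answers some test incorrectly.*

**Proof.** All words below start after the given past, use the given noise and have length at most $L$. The phase of a synapse for a word is its phase at the end of that word.

Call two nonempty words of equal length *$i$-synchronous* if $S_1,\dots,S_i$ have the same releases for both words in the last $K$ rounds. Any two nonempty words of equal length are 0-synchronous. For $i$-synchronous words, the inputs of $S_1,\dots,S_i$, and of $S_{i+1}$ if $i<n$, agree in the last $3N$ rounds. Applying Lemma 3.1 to $S_1,S_2,\dots$ in turn, we obtain three facts.

1. If the same commands are appended to $i$-synchronous words, then the releases of $S_1,\dots,S_i$ continue to agree.
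2. If two $(i-1)$-synchronous words give $S_i$ the same phase, then appending the same token to both makes them $i$-synchronous.
3. If the same word is appended to all members of a set of $(i-1)$-synchronous words, then the phases of $S_i$ are transformed by one dial map.

We prove the following claim by induction on $i=0,\dots,n$.

> Let $B$ be a set of $2i+1$ bits, and let $U$ be a word with $|U|+(P+4)^i\le L$. Then there are a bit $j\in B$ and words $W_0,W_1$ of equal length at most $(P+4)^i$ with these properties. They write only to bits in $B$. Each $W_e$ writes to $j$, and its last write to $j$ has the value $e$. The words $UW_0$ and $UW_1$ are $i$-synchronous.

For $i=0$ let $W_e$ be the token for $\mathrm{write}(j,e)$, where $B=\{j\}$.

Let $i\ge1$. We construct sets $H_0,H_1,\dots,H_P$, each consisting of $(i-1)$-synchronous words, together with pairs of bits $I_r\subset B$. The only word in $H_0$ is $U$ followed by $2i+1$ tokens that set the bits in $B$ to 0. The pair $I_0$ is arbitrary.

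Given $H_r$ and $I_r$, apply the induction hypothesis to the $2i-1$ bits in $B\setminus I_r$ and to one word in $H_r$. This yields a bit $j_r$ and words $X_0,X_1$. Put

$$H_{r+1}=H_rX_0\cup H_rX_1 .$$

By fact 1 and transitivity, these words are $(i-1)$-synchronous. The pair $I_{r+1}$ is chosen below. All length bounds are respected, with one token to spare, because

$$(2i+1)+P(P+4)^{i-1}+1\le(P+4)^i .$$

Suppose that at some stage two words in $H_r$ give $S_i$ the same phase but leave different values in some bit $j$. Then $j\in B$, and both words write to $j$ after the prefix $U$. Append a wait token to both and remove the prefix $U$. By fact 2 this proves the claim.

We show that this must happen. Assume that it does not, so that within each $H_r$ the phase of $S_i$ determines all bits. For $H\subseteq H_r$ and $I\subseteq B$, color each dial position that is the phase of $S_i$ for a word in $H$. Its color is the tuple of values of the bits in $I$. Let $\chi(H,I)$ be the number of colored positions whose next colored position, in cyclic order, has a different color. Clearly $\chi(H,I)\le M$.

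We first show that

$$\chi(H_rX_e,I_r)\ge\chi(H_r,I_r)\qquad(e=0,1).\tag{8}$$

If the right side equals $h>0$, there are integers $y_1<\dots<y_h<y_{h+1}=y_1+M$ that represent colored positions, with consecutive ones colored differently. Apply the dial map that fact 3 gives for $X_e$. The colors are preserved, since $X_e$ does not write to $I_r$. The images are nondecreasing, and consecutive images are distinct because their colors differ. The last image exceeds the first by $M$. This proves (8).

Next, the positions belonging to $H_rX_0$ and to $H_rX_1$ are disjoint, since they differ in bit $j_r$. Consider a position that is counted in $\chi(H_rX_e,I_r)$, and its successor among all positions belonging to $H_{r+1}$. If this successor belongs to $H_rX_e$, it differs in a bit of $I_r$. Otherwise it differs in bit $j_r$. Together with (8) this gives

$$\chi(H_{r+1},I_r\cup\{j_r\})\ge2\,\chi(H_r,I_r).$$

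A change in a triple of bits is a change in at least two of its three pairs. Let $I_{r+1}$ be a pair in $I_r\cup\{j_r\}$ that maximizes $\chi(H_{r+1},\cdot)$. Then

$$\chi(H_{r+1},I_{r+1})\ge\tfrac43\,\chi(H_r,I_r).$$

Also $\chi(H_1,I_1)\ge2$, because bit $j_0$ takes both values on $H_1$. Hence $\chi(H_P,I_P)\ge2(4/3)^{P-1}>M$. This contradiction completes the induction.

Now apply the claim with $i=n$ and with $U$ empty, and append $\mathrm{read}(j)$ to $W_0$ and $W_1$. By fact 1, the two tests have the same commands and the same releases in their last $d+1$ rounds. So they receive the same answer, although the correct answers differ. ■

**Proof of Theorem 5.1(b).** Apply Lemma 5.2 with the noise $1/2$ and with the $\delta$ from the definition of robustness. ■

**Proof of Theorem 5.1(c).** By enlarging $\ell$ and $A$, we may assume that $\ell$ is an integer and is sufficiently large in terms of $n$. Take $\delta=e^{-\ell}$ and $N=3\ell^2$, which satisfy (7). Then $K=O(\ell^2)$ and $L=O((\ln\ell)^n)$, with constants that depend only on $n$.

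The number $Q$ of tests is at most $(2n+1)(4n+4)^L$, and each test lasts at most $T_0=L(K+1)+1$ rounds. Thus

$$bT_0Q\le\exp\big(O((\ln\ell)^n)\big).$$

Condition on any past. For a fixed test, synapse and time, the fresh noise $\xi_t$ is independent of $p_t$. So $|\xi_t-p_t|\le\delta$ has probability at most $2\delta$. The hypothesis of Lemma 5.2 therefore fails with probability at most $2\delta\,nbT_0Q$, which is at most $1/2$ for large $\ell$. It follows that a uniformly random test is answered incorrectly with conditional probability at least $1/(2Q)$.

Present $2Q$ independent random tests in succession. All of them are answered correctly with probability at most

$$\Big(1-\frac1{2Q}\Big)^{2Q}<\frac12 .$$

The same bound then holds for some fixed sequence of tests. Padding this sequence with waits shows that the lifetime is less than $2QT_0$. ■

**Remark 5.3.** The restriction to feedforward circuits is necessary. Every constant map of $\mathbb Z_M$ is a dial map. If the input of a synapse could depend on its own releases in the preceding round, one could display its position and then move it to any other position. A single synapse with such feedback would simulate every finite automaton.

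## 6 Conclusions

Exponentially recovering depression forces the responses of a synapse to a common input and noise to interlace, whatever the number of its time scales. In a robust computation, all that the synapse retains beyond a window of recent input is a phase on a circle, and a simple dead time suffices to exploit this phase fully. This determines the robust computational power of feedforward circuits with dynamic synapses, and it gives a capacity of exactly two separately rewritable bits per synapse.

Our constructions use precisely timed spikes and reliable release, and we do not claim that biological synapses operate in this regime. The bound on the lifetime holds at every level of reliability, but it is most informative when $n$ is small, and it concerns the first wrong answer. It remains open how many bits per synapse can be maintained if a fixed small fraction of wrong answers is tolerated.
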